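\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bp}{\overline{\pi}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}

\title{Minimax Optimality and Burn-in of the Correlated Pseudo-Marginal Method for Regular Likelihood Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The correlated pseudo-marginal method evaluates an unbiased likelihood estimator along a slowly changing Gaussian seed. We ask whether any algorithm can make better use of the same number of evaluations. We consider posterior densities that are bounded above and below, and estimators whose logarithm is smooth with limited curvature in the seed. The noise in the log-estimator has size at most $\sigma$, and its parameter-dependent part has size at most $b\le1$. Over this class, and over all algorithms that choose $n$ evaluation points adaptively, the minimax mean squared error for a posterior mean is of order $\min(1,\sigma^2b^2)+1/n$ when $n\le c\sigma^2$, and of order $(1+\sigma^2b^2)/n$ when $n\ge C\sigma^2\log\sigma$. The first rate is attained by never changing the seed. The second is attained by the correlated pseudo-marginal method with a lazy parameter proposal, started from a fresh seed. We then consider scalar random effects models with $T$ observations and smooth importance weights bounded above and below. With the usual correlation and at least order $\sqrt T$ samples per observation, a chain started from a fresh seed is inconsistent until order $T^2$ operations have been spent. For a lazy proposal and a posterior truncated at a fixed number of standard deviations this order also suffices, whereas a simple model-based initialisation gives any fixed accuracy at a cost linear in $T$.
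\end{abstract}

{\small Keywords: Burn-in; Correlated random numbers; Intractable likelihood; Minimax lower bound; Oracle complexity; Random effects model.}

\section{Introduction}

Suppose that the likelihood of a Bayesian model cannot be computed, but that a program returns a non-negative unbiased estimate of it. The inputs are a parameter $\theta$ and a vector $u$ of standard normal variables, which we call the seed. The pseudo-marginal algorithm \cite{beaumont,AR} inserts this estimate in the Metropolis--Hastings ratio and draws a new seed for every proposal. It is efficient only if the logarithm of the estimate has variance of order one \cite{DPDK}. With $T$ observations and $N$ Monte Carlo samples per observation, this typically forces $N$ to be of order $T$, so that an iteration costs $T^2$.

Deligiannidis, Doucet and Pitt \cite{DDP} proposed to perturb the seed instead of replacing it. For random effects models, they proved that the resulting correlated pseudo-marginal (CPM) chain has a non-degenerate limit at stationarity when $N$ grows sublinearly. They argued, partly on heuristic and numerical grounds, that $N$ should be of order $\sqrt T$ and that the cost is then $T^{3/2}$.

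This leaves two questions. Once the seed is under our control, an autoregressive perturbation is only one of many ways of using it. Is there a substantially better one? Moreover, the stationary law of the seed is nearly singular with respect to the normal law from which a first seed can be drawn. What does it cost to reach stationarity, and does the parameter suffer in the meantime?

We address the first question for a class of estimators described by two numbers. The number $\sigma$ bounds the gradient of the log-estimator with respect to the seed, and hence its standard deviation. The number $b\le1$ does the same for the difference of the log-estimator at two parameter values. We also impose a smoothness condition and a curvature condition in the seed, and require the posterior density to be bounded above and below. No product structure or limit theorem is assumed. Let $\cR_n$ be the smallest worst-case mean squared error for a posterior mean that any algorithm can achieve with $n$ evaluations. Our main result, Theorem \ref{thm:minimax}, is
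\begin{equation}\label{eq:main}
\cR_n\asymp
\begin{cases}
\min(1,\sigma^2b^2)+1/n, & n\le c\sigma^2,\\
(1+\sigma^2b^2)/n, & n\ge C\sigma^2\log\sigma .
\end{cases}
\end{equation}
The competing algorithms need not be Markov chains, and they may be biased. In the first range, none improves on a single frozen seed by more than a constant factor. In the second, none improves by more than a constant factor on CPM with a lazy parameter proposal, burn-in included. We do not determine the risk between the two ranges.

We answer the second question for scalar random effects models with smooth weights bounded above and below. Here $\sigma^2$ and $b^2$ are of order $T/N$ and $1/N$. Suppose that the correlation is scaled as in \cite{DDP} and that $N$ is at least of order $\sqrt T$. Starting from a fresh seed, the parameter draws then have the wrong distribution for order $T/N$ iterations. This amounts to $T^2$ operations whatever the value of $N$. For a truncated posterior and a lazy proposal, we show that this order is exact, and that a different initialisation removes the burn-in.

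Section \ref{sec:setting} describes the estimators and algorithms. Section \ref{sec:upper} gives finite-sample upper bounds and Section \ref{sec:lower} gives the lower bounds. Random effects models are treated in Section \ref{sec:RE}, and limitations are discussed in Section \ref{sec:disc}. The Supplementary Material contains the proofs.

\section{Seeded estimators and black-box algorithms}\label{sec:setting}

\subsection{Regular estimators}

Let $\lambda$ be a probability measure on the parameter space $\Theta$, and let $m$ be the standard normal law on $\R^M$. An \emph{estimator} is a measurable function $\ell:\Theta\times\R^M\to\R$, three times continuously differentiable in $u$. It is the logarithm of an unbiased estimate of the unnormalised posterior. Thus the posterior density with respect to $\lambda$ is
\[
\pi(\theta)\propto\int e^{\ell(\theta,u)}m(\dd u).
\]
We also write $\pi$ for the posterior law. Define the log-likelihood error and the extended target by
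\[
Z(\theta,u)=\ell(\theta,u)-\log\int e^{\ell(\theta,\cdot)}\dd m,\qquad
\mu_\theta(\dd u)=e^{Z(\theta,u)}m(\dd u),\qquad
\bp(\dd\theta,\dd u)=\pi(\dd\theta)\mu_\theta(\dd u).
\]
The symbol $\nabla$ always refers to $u$, and $\cS=\nabla\cdot\nabla-\langle u,\nabla\rangle$ is the Stein operator.

Fix $\Lambda\ge4$. For $\sigma\ge2$ and $0<b\le1$, let $\cC(\sigma,b)$ be the set of estimators, with any seed dimension $M$, such that for all $\theta,\theta',u$:
\begin{enumerate}
\item[(C1)] $\|\nabla\ell(\theta,u)\|\le\sigma$ and $\|\nabla\cS\ell(\theta,u)\|\le\sigma$;
\item[(C2)] $\|\nabla\ell(\theta,u)-\nabla\ell(\theta',u)\|\le b$;
\item[(C3)] $\nabla^2\ell(\theta,u)\preceq I/2$;
\item[(C4)] $\Lambda^{-1}\le\pi(\theta)\le\Lambda$.
\end{enumerate}
If $\ell$ is affine in $u$, the noise is lognormal, as is commonly assumed in this literature. In that case (C3) is automatic, while (C1) and (C2) are exactly bounds on the standard deviations of $Z(\theta,U)$ and $Z(\theta,U)-Z(\theta',U)$. In general, (C3) makes $\mu_\theta$ strongly log-concave. Condition (C4) describes a problem in which the bulk of the posterior has already been located.

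Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Lambda$ and may change from line to line. The relation $\asymp$ means equality up to such constants.

\subsection{The correlated pseudo-marginal algorithm}

Let $\rho=e^{-\delta}$ and $K(u,\cdot)=\cN(\rho u,(1-\rho^2)I)$, and let $q$ be a symmetric proposal on $\Theta$. From the state $(\theta,U)$, CPM draws $\theta'\sim q(\theta,\cdot)$ and $U'\sim K(U,\cdot)$ independently. It moves to $(\theta',U')$ with probability $1\wedge\exp\{\ell(\theta',U')-\ell(\theta,U)\}$. The chain $(\theta_j,U_j)_{j\ge0}$ is $\bp$-reversible and uses at most one evaluation per iteration.

\begin{assumption}\label{ass:tuning}
We have $\Lambda^{-1}\le\delta\sigma^2\le\Lambda$. With probability $1/2$ the proposal is $\theta'=\theta$. Otherwise it has a symmetric sub-probability density $q_0(\theta,\theta')\in[\Lambda^{-1},\Lambda]$ with respect to $\lambda$, and any missing mass counts as a rejection.
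\end{assumption}

This covers a lazy Gaussian random walk on a bounded interval. A \emph{cold start} draws $\theta_0\sim\lambda$ and $U_0\sim m$ independently. A \emph{planted start} draws $\theta_0\sim\lambda$ and then $U_0\sim\mu_{\theta_0}$.

\subsection{Black-box algorithms}

A \emph{black-box algorithm with budget $n$} is told $M$, $\sigma$ and $b$. It observes the exact value of $\ell$ at no more than $n$ points $(\theta,u)$ and returns a number $\widehat f$. Each point may depend on the earlier answers and on auxiliary randomness. The seeds are unrestricted, and all other computation is free. For $\Theta=[-1,1]$ with $\lambda$ uniform, we define
\[
\cR_n=\inf_{\text{algorithms}}\ \sup_{\ell\in\cC(\sigma,b)}\ \E\Big(\widehat f-\int\theta\,\pi(\dd\theta)\Big)^2 .
\]

\subsection{Discussion}

The autoregressive update was also proposed in \cite{dahlin}, and a block update in \cite{tran}. Both give black-box algorithms. So do adaptive, tempered and multiple-proposal variants, and methods that fit a surrogate to the observed values. Methods that use gradients in the seed \cite{alenlov} or the internal structure of the model \cite{YAD} are not black-box.

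Sherlock \cite{sherlock} bounds the asymptotic variance of a correlated kernel in terms of the law of a scalar noise process. The slow component caused by the dependence of the noise on $\theta$, which gives the term $\sigma^2b^2/n$ in (\ref{eq:main}), was identified in \cite[Section 4.3]{DDP}. The error $\sigma b\asymp\sqrt T/N$ of a frozen seed is familiar from simulated maximum likelihood \cite{lee}. Transient phases of random walk Metropolis algorithms are studied in \cite{CRR,JLM}, and query lower bounds for log-concave sampling in \cite{chewi}. We know of no earlier lower bound for arbitrary algorithms that use a seeded likelihood estimator.

Our upper bounds use the isoperimetric method of \cite{LS} and the spectral profile of \cite{GMT}. These were applied to autoregressive Metropolis proposals in \cite{ALPW24}. We combine them with weak Poincar\'e inequalities, which were brought to pseudo-marginal chains in \cite{ALPW22}. The lower bounds hide a direction in a high-dimensional space, in the tradition of \cite{NY}. The device that neutralises very large seeds is taken from \cite{carmon}.

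\section{Finite-sample upper bounds}\label{sec:upper}

In this section $\ell\in\cC(\sigma,b)$, and $f:\Theta\to[-1,1]$ is measurable. The space $\Theta$ is arbitrary.

\begin{thm}\label{thm:upper}
Let Assumption \ref{ass:tuning} hold.
\begin{enumerate}
\item From a stationary or planted start, for every $n\ge1$,
\[
\E\Big(\frac1n\sum_{j=0}^{n-1}f(\theta_j)-\pi(f)\Big)^2\le C\Big\{\frac1n+b^2\min\Big(1,\frac{\sigma^2}n\Big)\Big\}.
\]
\item From a cold start, for every $n\ge C\sigma^2\log\sigma$, we have $\|\Law(\theta_n,U_n)-\bp\|_{\mathrm{TV}}\le1/n$ and
\[
\E\Big(\frac1n\sum_{j=n}^{2n-1}f(\theta_j)-\pi(f)\Big)^2\le C\,\frac{1+\sigma^2b^2}{n}.
\]
\end{enumerate}
\end{thm}

For shorter runs we use importance sampling with a frozen seed.

\begin{prop}\label{prop:frozen}
Fix $\theta_*\in\Theta$ and draw $U_0\sim m$. Run $k\ge0$ CPM iterations with $\delta=\sigma^{-2}$ and the parameter held at $\theta_*$. Then draw $\theta^1,\dots,\theta^n$ independently from $\lambda$ and set
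\[
\widehat f=\sum_{i=1}^ne^{\ell(\theta^i,U_k)}f(\theta^i)\Big/\sum_{i=1}^ne^{\ell(\theta^i,U_k)}.
\]
Then $\E\{\widehat f-\pi(f)\}^2\le C(\sigma^2b^2e^{-ck/\sigma^2}+b^2+1/n)$.
\end{prop}

\section{Lower bounds and optimality}\label{sec:lower}

\subsection{The minimax risk}

\begin{thm}\label{thm:minimax}
Let $\sigma\ge2$ and $0<b\le1$. Then
\begin{align}
\cR_n&\ge c\min\{1,(1+\sigma^2b^2)/n\}&&\text{for all }n\ge1,\label{eq:low1}\\
\cR_n&\ge c\min\{1,\sigma^2b^2\}&&\text{for }1\le n\le c\sigma^2.\label{eq:low2}
\end{align}
Consequently (\ref{eq:main}) holds. Its first rate is attained by Proposition \ref{prop:frozen} with $k=0$. Its second rate is attained by CPM from a cold start under Assumption \ref{ass:tuning}.
\end{thm}

The two obstructions are different. The term $\sigma^2b^2/n$ already arises for lognormal noise. The likelihood then depends on the variance of the log-estimator, and $n$ evaluations determine this variance only to relative accuracy $n^{-1/2}$, however the seeds are chosen. The bound (\ref{eq:low2}) arises because the seeds that carry the likelihood can lie at distance of order $\sigma$ in an unknown direction. After $n$ evaluations, a seed of typical length can advance only about $\sqrt n$ in that direction.

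The proof also shows what is gained by moving the seed. If an algorithm uses only seeds drawn independently from $m$, possibly at several parameter values each, then (\ref{eq:low2}) persists for all $n\le e^{c\sigma^2}/4$.

The tuning recommended in \cite{DDP} corresponds to $\sigma b$ of order one. Take $\sigma b=1$ and $\sigma\to\infty$. By (\ref{eq:low2}) and Proposition \ref{prop:frozen}, the number of evaluations needed for a small fixed error is then of exact order $\sigma^2$.

\subsection{A bound at each estimator}

The first obstruction is not confined to a worst case. Fix $\ell\in\cC(\sigma,b)$ and $f:\Theta\to[-1,1]$. Suppose that an algorithm knows $\ell$, but that the seed passes through an unknown matrix $A\in\R^{M\times M'}$, so that it observes $\ell(\theta,Au)$. If $AA^\top=I$, the posterior and the law of the estimator are unchanged. Let $\cR_n(\ell,\eta)$ be the minimax mean squared error for the posterior expectation of $f$, over all $M'$ and all $A$ with $\|AA^\top-I\|\le\eta$.

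\begin{thm}\label{thm:local}
For every $\eta>0$,
\[
\liminf_{n\to\infty}n\,\cR_n(\ell,\eta)\ge V(\ell,f):=\tfrac12\big\|\Cov_{\bp}\{f(\theta),UU^\top\}\big\|_F^2,
\]
where the covariance is taken entrywise and $\|\cdot\|_F$ is the Frobenius norm.
\end{thm}

\section{Application to random effects models}\label{sec:RE}

We take the model of \cite[Section 2.3.1]{DDP} with a scalar parameter $\vartheta$ and one normal variable per importance sample. The data are a fixed sequence. The likelihood estimate divided by the likelihood is
\[
e^{Z}=\prod_{t=1}^TW_t,\qquad W_t=\frac1N\sum_{i=1}^N\varpi_t(u_{t,i};\vartheta),
\]
where $\varpi_t$ is the normalised importance weight of observation $t$. It has mean one under the standard normal law. One evaluation costs $TN$ operations.

\begin{assumption}\label{ass:RE}
\textup{(i)} The functions $\varpi_t$, $1/\varpi_t$, $\partial_u\varpi_t$, $\partial_u^2\varpi_t$, $\cS\varpi_t$, $\partial_u\cS\varpi_t$, $\partial_\vartheta\varpi_t$, $\partial_\vartheta^2\varpi_t$ and $\partial_u\partial_\vartheta\varpi_t$ are continuous and bounded, uniformly in $t$.

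\textup{(ii)} For some centres $\widehat\vartheta_T$, the posterior density of $\theta=\sqrt T(\vartheta-\widehat\vartheta_T)$ converges locally uniformly to a centred normal density.

\textup{(iii)} For standard normal $U$, we have $T^{-1}\sum_t\E\{\partial_u\varpi_t(U;\widehat\vartheta_T)^2\}\to v_0>0$.
\end{assumption}

For example, (i) holds for binary responses with success probability $1/4+\Phi(X_t)/2$, where $X_t\sim\cN(\vartheta,1)$, $\vartheta$ is bounded and $X_t$ is sampled from its prior. Here $\Phi$ is the standard normal distribution function.

Fix $r\in(0,\infty]$ and let $\pi$ be the posterior restricted to $|\theta|\le r$. As in \cite{DDP}, we take $\rho=\exp(-\psi N/T)$ for a fixed $\psi>0$. The proposal is $\theta'=\theta+\xi$. The law $\upsilon$ of $\xi$ is a fixed centred normal law or, in the lazy case, its equal mixture with a point mass at zero. Constants in this section may depend on the model, $r$, $\psi$ and $\upsilon$.

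For $r<\infty$ we take $\lambda$ uniform on $[-r,r]$. We check in Section \ref{app:RE} that there are constants $C_1$ and $\Lambda$ such that, for large $T$ and $C_1\le N\le T$,
\begin{equation}\label{eq:member}
\ell\in\cC(\sigma,b)\qquad\text{with}\qquad\sigma^2=C_1T/N,\quad b^2=C_1/N .
\end{equation}
Assumption \ref{ass:tuning} then holds for the lazy proposal.

\begin{thm}\label{thm:cold}
Let Assumption \ref{ass:RE} hold, fix $\beta>0$, and let $\beta\sqrt T\le N\le T$.
\begin{enumerate}
\item Let $r\le\infty$, with either proposal. There is $c>0$, depending also on $\beta$, with the following property. If $U_0\sim m$, $\theta_0$ is arbitrary, $T\ge1/c$, $n\ge1/c$, $n_0\ge0$ and $n_0+n\le cT/N$, then
\[
\Big\|\frac1n\sum_{j=n_0}^{n_0+n-1}\Law(\theta_j)-\pi\Big\|_{\mathrm{TV}}\ge c.
\]
\item Let $r<\infty$, with the lazy proposal and a cold start. For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\|\Law(\theta_n)-\pi\|_{\mathrm{TV}}\le\varepsilon$ whenever $T\ge C_\varepsilon$ and $n\ge C_\varepsilon T/N$.
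\end{enumerate}
\end{thm}

Part 1 holds even if $\theta_0$ is an exact posterior draw. The reason is as follows. At stationarity the noise in the log acceptance ratio is approximately $\cN(-\kappa^2/2,\kappa^2)$, where $\kappa^2=2\psi v_0$ \cite{DDP}. The negative mean is the penalty that makes a noisy Metropolis step exact \cite{CD}. For the first $o(T/N)$ iterations from a fresh seed, the penalty is missing, and moves towards low posterior density are accepted too often.

Now let $\nu_t(\vartheta)=\E\{U\varpi_t(U;\vartheta)\}$, and let a dot denote differentiation in $\vartheta$.

\begin{cor}\label{cor:cost}
Let Assumption \ref{ass:RE} hold with $r<\infty$ and the lazy proposal. Let $f(\theta)=\theta/r$, let $0<\varepsilon<1$, and let $T$ be large.
\begin{enumerate}
\item From a cold start, CPM with a suitable $N$ attains mean squared error $\varepsilon^2$ at cost $O(T^2\log T+T^{3/2}\varepsilon^{-2})$.
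\item A planted start can be generated at expected cost $O(TN)$. With it, CPM with a suitable $N$ attains mean squared error $\varepsilon^2$ at expected cost $O(\min\{T\varepsilon^{-4},T^{3/2}\varepsilon^{-2}\})$.
\item If $T^{-1}\sum_t\nu_t(\widehat\vartheta_T)^2$ and $T^{-1}\sum_t\dot\nu_t(\widehat\vartheta_T)^2$ are bounded away from zero, then $V(\ell,f)\ge cT/N^2$ for $C_1\le N\le T$.
\end{enumerate}
\end{cor}

By part 3, the inefficiency $T/N^2$ predicted for CPM in \cite{DDP} is also a local minimax lower bound for all black-box algorithms.

\section{Discussion}\label{sec:disc}

For regular estimators and runs longer than $C\sigma^2\log\sigma$, a different rule for choosing seeds can improve the worst-case error of CPM only by a constant factor. A larger gain needs further information, such as gradients or the individual factors of the likelihood. The planted start uses these factors, and Section \ref{sec:RE} is a reason to adopt it whenever it is available.

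Several restrictions should be kept in mind. The minimax risk is open for $c\sigma^2<n<C\sigma^2\log\sigma$. The lower bounds allow the seed dimension to be large compared with the budget, and they concern one estimator at a time. They do not exclude, for instance, extrapolation over several values of $N$. Theorem \ref{thm:cold} concerns CPM with fixed $\psi$: by Proposition \ref{prop:frozen}, a frozen seed with $N$ a large multiple of $\sqrt T$ attains any fixed accuracy at cost $O(T^{3/2})$, although it is not exact. Finally, particle filters with resampling are discontinuous in the seed, so our upper bounds do not apply to them.

\appendix
\section{Supplementary Material}

\subsection{Notation and moment bounds}

We use two standard facts \cite{BL,BGL}. Let $\nu\propto e^{-V}$ be a probability measure on $\R^M$ with $\nabla^2V\succeq aI$, where $a>0$. If $F$ is $L$-Lipschitz and $A^t$ is the open $t$-neighbourhood of a set $A$, then
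\begin{equation}\label{eq:gauss}
\nu\big(e^{p(F-\nu F)}\big)\le e^{p^2L^2/(2a)}\quad(p\in\R),\qquad
\nu(A^t)\ge\Phi\big(\Phi^{-1}(\nu(A))+t\sqrt a\big).
\end{equation}
These apply to $m$ with $a=1$ and, by (C3), to $\mu_\theta$ with $a=1/2$.

Write $Z_\theta=Z(\theta,\cdot)$. Since $m(e^{Z_\theta})=1$, Jensen's inequality and (\ref{eq:gauss}) give $-\sigma^2/2\le m(Z_\theta)\le0$. Hence
\begin{equation}\label{eq:Zmom}
m(e^{pZ_\theta})\le e^{(p^2+|p|)\sigma^2/2}.
\end{equation}
Under $\E_\theta$, let $U\sim\mu_\theta$ and $U'\sim K(U,\cdot)$. For fixed $\theta,\theta'$ put
\[
D=Z_\theta-KZ_\theta,\qquad\zeta=Z_{\theta'}-Z_\theta,\qquad R=Z_{\theta'}(U')-Z_\theta(U).
\]
Assumption \ref{ass:tuning} is in force until the end of Section \ref{app:upper}.

\begin{lem}\label{lem:mom}
\textup{(a)} For $a\ge4\Lambda$, we have $\mu_\theta(|D|>a)\le2\exp\{-a^2\sigma^2/(8\Lambda^2)\}$.

\textup{(b)} We have $\mu_\theta(e^{p\zeta})\le e^{(p^2+|p|)b^2}$ for all $p\in\R$, and $\|\zeta\|_{L^4(\mu_\theta)}\le Cb$.

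\textup{(c)} We have $\E_\theta e^{2|R|}\le C$, and $\E_\theta|F(U')|\le C\|F\|_{L^2(\mu_\theta)}$ for every measurable $F$.
\end{lem}

\begin{proof}
Let $(K_s)$ be the Ornstein--Uhlenbeck semigroup, so that $K=K_\delta$. Dynkin's formula gives $D=-\int_0^\delta K_s\cS Z_\theta\,\dd s$. By (C1), $D$ is Lipschitz with constant $\delta\sigma\le\Lambda/\sigma$. Also $m(D)=0$. By Cauchy--Schwarz, (\ref{eq:gauss}) and (\ref{eq:Zmom}),
\[
\mu_\theta(|D|>a)\le\sqrt2\,\exp\{3\sigma^2/2-a^2\sigma^2/(4\Lambda^2)\},
\]
which gives (a). The function $\zeta$ is $b$-Lipschitz and $\mu_\theta(e^\zeta)=1$. Hence $-b^2\le\mu_\theta(\zeta)\le0$, and (\ref{eq:gauss}) gives (b).

Let $R_0=Z_\theta(U')-Z_\theta(U)$. Given $U$, the variable $R_0+D(U)$ is centred and sub-Gaussian with variance proxy $(1-\rho^2)\sigma^2\le2\Lambda$. With (a), this gives $\E_\theta e^{4|R_0|}\le C$. Since $K$ is $m$-reversible,
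\[
\E_\theta|F(U')|=\E_\theta\{|F(U)|e^{R_0}\}\le C\|F\|_{L^2(\mu_\theta)}.
\]
Take $F=e^{4|\zeta|}$, and use $R=R_0+\zeta(U')$ and Cauchy--Schwarz to finish (c).
\end{proof}

\subsection{Functional inequalities}

Let $P$ be the CPM kernel and $\cE(h)=\langle h,(I-P)h\rangle_{\bp}$. Let $P_\theta$ be the kernel on seeds when the parameter is held at $\theta$, and let $\cE_\theta$ be its Dirichlet form. Put
\[
\cE_{\theta\theta'}(h)=\tfrac12\E_\theta\big[(1\wedge e^R)\{h(\theta',U')-h(\theta,U)\}^2\big],
\]
so that $\cE_{\theta\theta}(h)=\cE_\theta(h(\theta,\cdot))$. By (C4) and Assumption \ref{ass:tuning},
\begin{equation}\label{eq:dir}
\cE(h)\ge\tfrac12\int\cE_{\theta\theta}(h)\,\pi(\dd\theta)+c\iint\cE_{\theta\theta'}(h)\,\pi(\dd\theta)\pi(\dd\theta').
\end{equation}

Each $P_\theta$ is a positive operator, by the level-set argument of \cite{RU}. Indeed, its accepted moves contribute $\int_0^\infty\langle g_s,Kg_s\rangle_m\dd s\ge0$ to $\langle g,P_\theta g\rangle_{\mu_\theta}$, where $g_s=g\mathbf 1\{e^{Z_\theta}>s\}$. Its rejections also contribute a non-negative term. As $P$ uses $P_\theta$ with probability $1/2$, its spectrum lies in $[-1/2,1]$. Therefore
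\begin{equation}\label{eq:step}
\|Ph\|_2^2\le\|h\|_2^2-\cE(h)/2 .
\end{equation}

\begin{lem}\label{lem:cond}
Let $v=\mu_\theta(A)\in(0,1/2]$ and $x=\sigma^{-1}\sqrt{\log(1/v)}$. Then
\[
J(A):=\int_A\mu_\theta(\dd u)P_\theta(u,A^c)\ge c\,v\,x\,e^{-Cx}.
\]
\end{lem}

\begin{proof}
Call $u$ good if $D(u)\le a$, where $a=C_0(1+x)$ and $C_0$ is chosen below. The conditional sub-Gaussian bound on $R_0+D(U)$ shows that a proposal from a good point has, with probability at least $7/8$, an acceptance probability of at least $e^{-a-C}$.

Take $t=c/\sigma\le1$ so small that $\|u-u^*\|\le t$ implies $\|K(u,\cdot)-K(u^*,\cdot)\|_{\mathrm{TV}}\le1/4$. If two such points are good, then $P_\theta(u,\cdot)$ and $P_\theta(u^*,\cdot)$ have a common part of mass at least $\alpha=e^{-a-C}/2$. Hence the sets
\[
A_1=\{u\in A\text{ good}:P_\theta(u,A^c)<\alpha/2\},\qquad
A_2=\{u\notin A\text{ good}:P_\theta(u,A)<\alpha/2\}
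\]
are at distance at least $t$. Let $A_3=(A_1\cup A_2)^c$ and $w=\mu_\theta(A_1)$. If $w<v/2$, then $\mu_\theta(A_3)\ge v/2$. Otherwise $v/2\le w\le v$, and (\ref{eq:gauss}) gives
\[
\mu_\theta(A_3)\ge\Phi\big(\Phi^{-1}(w)+t/\sqrt2\big)-w\ge ct\,\Phi'(\Phi^{-1}(w))\ge ct\,w\sqrt{\log(1/w)}\ge cvx.
\]
In both cases $\mu_\theta(A_3)\ge cv\min(1,x)\ge cv/\sigma$, with constants that do not depend on $C_0$.

By Lemma \ref{lem:mom}(a), the bad points have mass at most $2(ve^{-\sigma^2})^{C_0^2/(8\Lambda^2)}$. For large $C_0$ this is at most $\mu_\theta(A_3)/2$. Every good point of $A_3$ crosses between $A$ and $A^c$ with probability at least $\alpha/2$. By reversibility $2J(A)\ge\alpha\mu_\theta(A_3)/4$, and the result follows because $\min(1,x)\ge xe^{-x}$.
\end{proof}

\begin{lem}\label{lem:FK}
Let $g\ge0$ with $\mu_\theta(g>0)\le v\le1/2$. For every $y\ge1$, with norms taken under $\mu_\theta$,
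\[
\|g\|_2^2\le\frac{C\sigma^2e^{Cy}}{\log(1/v)}\,\cE_\theta(g)+4e^{-y^2\sigma^2/2}\|g\|_4^2 .
\]
\end{lem}

\begin{proof}
Let $\eta=e^{-y^2\sigma^2}$ and $A_s=\{g^2>s\}$. If $\mu_\theta(A_s)\ge\eta$, Lemma \ref{lem:cond} gives $J(A_s)\ge\gamma\mu_\theta(A_s)$, where $\gamma=c\sigma^{-1}e^{-Cy}\sqrt{\log(1/v)}$. Otherwise $\mu_\theta(A_s)\le\min(\eta,\|g\|_4^4/s^2)$. By Cauchy--Schwarz,
\[
\int_0^\infty J(A_s)\,\dd s=\tfrac12\iint\mu_\theta(\dd u)P_\theta(u,\dd u')\,|g(u)^2-g(u')^2|\le\sqrt{2\cE_\theta(g)}\,\|g\|_2 .
\]
Integrating $\mu_\theta(A_s)$ over $s$ therefore gives
\[
\|g\|_2^2\le\gamma^{-1}\sqrt{2\cE_\theta(g)}\,\|g\|_2+2\sqrt\eta\,\|g\|_4^2.
\]
The first term on the right is at most $\gamma^{-2}\cE_\theta(g)+\|g\|_2^2/2$.
\end{proof}

\begin{lem}\label{lem:decay}
If $h\in L^4(\bp)$ and $\bp(h)=0$, then for all $y\ge1$ and $j\ge0$,
\[
\|P^jh\|_2^2\le\exp\Big(-\frac{j}{C\sigma^2e^{Cy}}\Big)\|h\|_2^2+Ce^{-y^2\sigma^2/2}\|h\|_4^2 .
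\]
\end{lem}

\begin{proof}
Subtract from $h(\theta,\cdot)$ a median under $\mu_\theta$, whose modulus is at most $2\|h(\theta,\cdot)\|_{L^4(\mu_\theta)}$. Apply Lemma \ref{lem:FK} to the positive and negative parts, and integrate over $\theta$. With (\ref{eq:dir}), this gives
\begin{equation}\label{eq:WPI}
\int\Var_{\mu_\theta}h(\theta,\cdot)\,\pi(\dd\theta)\le C\sigma^2e^{Cy}\cE(h)+Ce^{-y^2\sigma^2/2}\|h\|_4^2 .
\end{equation}

Let $\overline h(\theta)=\mu_\theta(h(\theta,\cdot))$. The measure $\min\{e^{Z_\theta(u)},e^{Z_{\theta'}(u')}\}m(\dd u)K(u,\dd u')$ has marginals dominated by $\mu_\theta$ and $\mu_{\theta'}$. Its mass is at least $\exp(-\E_\theta|R|)\ge c$. Insert $h(\theta,u)$ and $h(\theta',u')$ between $\overline h(\theta)$ and $\overline h(\theta')$, and integrate against this measure. We obtain
\[
\{\overline h(\theta)-\overline h(\theta')\}^2\le C\big\{\cE_{\theta\theta'}(h)+\Var_{\mu_\theta}h(\theta,\cdot)+\Var_{\mu_{\theta'}}h(\theta',\cdot)\big\}.
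\]
By (\ref{eq:dir}) and the variance decomposition, (\ref{eq:WPI}) therefore holds with $\|h\|_2^2$ on the left. Apply this to $P^ih$, use $\|P^ih\|_4\le\|h\|_4$, and iterate (\ref{eq:step}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\emph{Part 1.} A planted start has density at most $\Lambda$ with respect to $\bp$, so we may assume stationarity. Write $f-\pi(f)=g+s$, where
\[
g(\theta,u)=\int\{f(\theta)-f(\theta')\}(1\wedge e^{\zeta(u)})\,\pi(\dd\theta'),\qquad
s(\theta,u)=\int\{f(\theta)-f(\theta')\}(1-e^{\zeta(u)})_+\,\pi(\dd\theta').
\]
The measure $(1\wedge e^\zeta)\mu_\theta=\mu_\theta\wedge\mu_{\theta'}$ is symmetric in $\theta$ and $\theta'$. Hence, for $h\in L^2(\bp)$,
\[
|\langle g,h\rangle_{\bp}|\le\iiint|h(\theta,u)-h(\theta',u)|\,(\mu_\theta\wedge\mu_{\theta'})(\dd u)\,\pi(\dd\theta)\pi(\dd\theta').
\]
Taking $h=1$ shows that $g$ and $s$ are centred.

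For $u'\sim K(u,\cdot)$, bound the integrand by $|h(\theta,u)-h(\theta',u')|+|h(\theta',u')-h(\theta',u)|$. Integrate the first term under $\mu_\theta$ and the second under $\mu_{\theta'}$. By Cauchy--Schwarz and Lemma \ref{lem:mom}(c),
\[
\E_\theta|h(\theta',U')-h(\theta,U)|\le\{2\cE_{\theta\theta'}(h)\,\E_\theta e^{|R|}\}^{1/2}\le C\cE_{\theta\theta'}(h)^{1/2}.
\]
The second term is the case of equal parameters. Thus $|\langle g,h\rangle_{\bp}|\le C\cE(h)^{1/2}$ for all $h$, by (\ref{eq:dir}). Equivalently, the spectral measure $e_g$ of $g$ satisfies $\int(1-t)^{-1}e_g(\dd t)\le C$. On $[-1/2,1)$ we have $1+2\sum_{j\ge1}|t|^j\le6/(1-t)$. The average of $g$ over $n$ steps therefore has variance at most $C/n$.

Since $(1-e^\zeta)_+\le|\zeta|$, Lemma \ref{lem:mom}(b) gives $\|s\|_4\le Cb$. In Lemma \ref{lem:decay} take $y=1+\log(1+j/\sigma^2)/(2C)$, with the constant $C$ of that lemma. Both terms then decay faster than any power of $1+j/\sigma^2$. In particular,
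\[
|\langle s,P^js\rangle_{\bp}|\le Cb^2(1+j/\sigma^2)^{-2}.
\]
The average of $s$ has variance at most $Cb^2\min(1,\sigma^2/n)$, which proves part 1.

\medskip
\emph{Part 2.} The density of $(\theta_j,U_j)$ with respect to $\bp$ is $h_j=P^jh_0$, where $h_0=e^{-Z}/\pi(\theta)$. Put $H_j=\|h_j\|_2^2$, which is non-increasing. By (\ref{eq:Zmom}), $H_j\le\|h_j\|_4^2\le e^{C\sigma^2}$.

Let $n_1=\lceil C_2\sigma^2\log\sigma\rceil$, with $C_2$ chosen below. The value $\theta_j$ is either $\theta_0$ or one of at most $j$ draws from $q_0$. Its density with respect to $\lambda$ is therefore at most $1+j\Lambda$. So for $j\le n_1$ and almost every $\theta$,
\[
\mu_\theta(h_j(\theta,\cdot))\le B:=\Lambda(1+n_1\Lambda).
\]

Suppose that $j\le n_1$ and $H_j\ge16B^2$, and let $g=(h_j-H_j/4)_+$. Since $h_j^2\le g^2+H_jh_j/2$, we have $\|g\|_2^2\ge H_j/2$. Markov's inequality gives $\mu_\theta(g(\theta,\cdot)>0)\le4B/H_j\le H_j^{-1/2}$. Apply Lemma \ref{lem:FK} for each $\theta$ and integrate. Take $y$ to be a constant so large that the integrated remainder is at most one. As $\cE(g)\le\cE(h_j)$, we obtain
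\[
H_j/2\le C\sigma^2\cE(h_j)/\log H_j+1.
\]
By (\ref{eq:step}), $H_{j+1}\le H_j(1-c\sigma^{-2}\log H_j)$, and so $\log H_{j+1}\le(1-c\sigma^{-2})\log H_j$. Here $c$ does not depend on $C_2$. For large $C_2$ we conclude that $H_{n_1}\le16B^2$, and that
\begin{equation}\label{eq:renyi}
\log H_j\le C\sigma^2e^{-cj/\sigma^2}+\log(16B^2)\quad\text{for all }j\ge0,\qquad\log(16B^2)\le C\log\sigma.
\end{equation}

For $n\ge2n_1$, apply Lemma \ref{lem:decay} to $h_{n_1}-1$, with $y$ a large multiple of $1+\sigma^{-1}\sqrt{\log n}$. This gives
\[
H_n-1\le Cn^2\exp\big\{-cn\sigma^{-2}e^{-C\sqrt{\log n}/\sigma}\big\}+n^{-2}.
\]
The first term is at most $n^{-2}$ when $n\ge C_3\sigma^2\log\sigma$ and $C_3$ is large. Indeed, if $n\le\sigma^4$, then $\sqrt{\log n}/\sigma$ is bounded and $n/\sigma^2\ge(C_3/4)\log n$. If $n>\sigma^4$, then $n/\sigma^2\ge\sqrt n$ and $n\ge C_3$. The total variation distance is at most $\frac12\sqrt{H_n-1}\le1/n$. Coupling with a stationary chain at time $n$ and applying part 1 completes the proof. \qed

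\subsection{Proof of Proposition \ref{prop:frozen}}

The argument for (\ref{eq:renyi}) applies to $P_{\theta_*}$ with $B=1$. So the density of $U_k$ with respect to $\mu_{\theta_*}$ has squared $L^2$ norm at most $e^L$, where $L=C(1+\sigma^2e^{-ck/\sigma^2})\ge1$. We may assume that $b\sqrt L\le1/4$, since the error is always at most $2$.

Let $\zeta_\theta=Z_\theta(U_k)-Z_{\theta_*}(U_k)$. Cauchy--Schwarz and Lemma \ref{lem:mom}(b) give $\E\exp(\sqrt L|\zeta_\theta|/b)\le e^{CL}$. By Jensen's inequality, $\E\exp\{|\zeta_\theta|/(b\sqrt L)\}\le C$. Hence $\E(e^{\zeta_\theta}-1)^2\le Cb^2L$ for every $\theta$.

The weights in $\widehat f$ are proportional to $w_i=\pi(\theta^i)\exp(\zeta_{\theta^i})$, and
\[
|\widehat f-\pi(f)|\le\Big|\frac1n\sum_iw_i\{f(\theta^i)-\pi(f)\}\Big|+2\Big|\frac1n\sum_iw_i-1\Big|.
\]
Replacing $w_i$ by $\pi(\theta^i)$ changes each term by at most $Cb\sqrt L$ in $L^2$. What remains are averages of independent, centred, bounded variables, with $L^2$ norms at most $C/\sqrt n$. \qed

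\subsection{Proof of Theorem \ref{thm:minimax}}

We use the usual reduction to testing. Suppose that for each large $M$ there are two laws on estimators, labelled $+$ and $-$, with the following properties.
\begin{itemize}
\item With probability tending to one as $M\to\infty$, the estimator lies in $\cC(\sigma,b)$, and its posterior mean is at least $\varepsilon$ under $+$ and at most $-\varepsilon$ under $-$.
\item For every algorithm with budget $n$, the two laws of $\widehat f$ are within $1/2$ in total variation.
\end{itemize}
Then the sign of $\widehat f$ is wrong with average probability at least $1/4$, so $\cR_n\ge\varepsilon^2/4$.

We also use the following fact about linear measurements.
\begin{itemize}
\item[(L)] Let $A$ have independent $\cN(0,\Gamma)$ columns. Suppose that an algorithm chooses $w_1,\dots,w_n$ adaptively and observes $Aw_1,\dots,Aw_n$. Orthonormalise the $w_i$ as they arrive. By rotation invariance and induction, the images under $A$ of the resulting vectors are independent $\cN(0,\Gamma)$ variables. They determine the observations. Thus the algorithm can be simulated from $n$ such variables without knowledge of $\Gamma$.
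\end{itemize}

\emph{The term $1/n$.} This is Bakhvalov's argument \cite{bakhvalov}. Divide $[0,1]$ into $M$ equal cells and give them independent signs $\xi_i$ of mean $\pm\tau$, where $\tau=c/\sqrt n$. Let $e^\ell$ equal $1+\xi_i/2$ on cell $i$ and $1-\xi_i/2$ on its reflection, whatever the seed. This estimator lies in $\cC(\sigma,b)$, and its posterior mean tends to $\pm\tau/4$ in probability. An algorithm sees at most $n$ signs, so the Kullback--Leibler divergence between the two experiments is at most $Cn\tau^2$. Pinsker's inequality gives $\cR_n\ge c/n$.

\medskip
\emph{The term $\sigma^2b^2/n$.} Let $s=\sigma/4$, $\gamma=b/\sigma\le1/2$ and $\tau=c\min\{n^{-1/2},(\sigma b)^{-1}\}$. Take
\[
\ell(\theta,u)=\sqrt{1+\gamma\theta}\,\langle a,u\rangle-\gamma\theta s^2/2,\qquad a\sim\cN\big(0,s^2(1\pm\tau)I/M\big).
\]
Conditions (C1)--(C3) hold when $\|a\|\le\sigma/2$, an event whose probability tends to one. The posterior density is proportional to $e^{t\theta}$, where
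\[
t=\gamma(\|a\|^2-s^2)/2\longrightarrow\pm\sigma b\tau/32\quad\text{in probability}.
\]
Thus (C4) holds with probability tending to one, and we may take $\varepsilon=c\sigma b\tau$. Each evaluation is one linear measurement of $a$. By (L), the divergence is at most that between $n$ draws from $\cN(0,1+\tau)$ and $n$ draws from $\cN(0,1-\tau)$. This is at most $Cn\tau^2$. Hence $\cR_n\ge c\min(1,\sigma^2b^2/n)$, and (\ref{eq:low1}) is proved.

\medskip
\emph{The bound (\ref{eq:low2}).} Let $s=c_0\sigma$ and $\tau=c_1\min(1,\sigma b)$, with $c_0$ and $c_1$ chosen below. Assume that $1\le n\le s^2/32$, so in particular $s\ge1$. Fix a smooth function $\omega:\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. For $a\sim\cN(0,I/M)$ define
\[
\chi(u)=(1+\|u\|^2/M)^{-1/2},\qquad x(u)=\sqrt2\,\chi(u)\langle a,u\rangle,\qquad
\ell_\pm(\theta,u)=s\,x(u)\pm\tau\theta\,\omega(x(u)/s).
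\]

We first check membership of the class on the event $\|a\|\le2$. Differentiation gives
\[
\nabla x=\sqrt2\,\chi\,(I-\chi^2uu^\top/M)a,\qquad
\cS x=x\{-2\chi^2+(\chi^2-3\chi^4)/M\}.
\]
Since $\chi\|u\|\le\sqrt M$, we have
\[
|x|\le3\sqrt M,\qquad\|\nabla x\|\le3,\qquad\|\nabla\chi\|\le M^{-1/2},\qquad\|\nabla^2x\|\le CM^{-1/2}.
\]
It follows that $|\cS x|\le C|x|$ and $\|\nabla\cS x\|\le C$. For $F=\omega(x/s)$,
\[
\cS F=s^{-1}\omega'(x/s)\,\cS x+s^{-2}\omega''(x/s)\|\nabla x\|^2 .
\]
The derivatives of $\omega(x/s)$ vanish unless $|x|\le s$. Hence $\|\nabla F\|$, $\|\nabla^2F\|$ and $\|\nabla\cS F\|$ are all at most $C/s$. The left sides of (C1), (C2) and (C3) are therefore bounded in norm by $Cs$, $C\tau/s$ and $C(sM^{-1/2}+\tau)$ respectively. The posterior density lies between $e^{-2\tau}$ and $e^{2\tau}$. All four conditions hold if we choose first $c_0$ small, then $c_1$ small, then $M$ large.

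Next we find the posterior means. As $M\to\infty$ and $\|a\|\to1$, the law of $x(U)$ under $m$ tends to that of a standard normal variable $X$. The bound $|x(U)|\le\sqrt2|\langle a,U\rangle|$ gives uniform integrability of its exponentials. The posterior density therefore tends to one proportional to
\[
\E\exp\{\pm\tau\theta\,\omega(1+X/s)\}.
\]
For the sign $+$, the logarithmic derivative of this function is at least $\tau e^{-2\tau}/2$, because $\omega(1+X/s)=1$ when $X\ge0$. The limiting mean is thus at least $c\tau$. The sign $-$ gives the reflected density.

Finally, run the algorithm on the function $\ell_0=s\,x$. Its queries are linear measurements of $a$ along vectors $\chi(u)u$ of length at most $\sqrt M$. By (L), the projection of $a$ on their span has squared norm at most $Q/M$, where $Q$ is chi-squared with $n$ degrees of freedom. So $x^2\le2Q$ at every queried seed. By Markov's inequality, $2Q\le s^2/4$ with probability at least $1-8n/s^2\ge3/4$. On this event $\ell_0$, $\ell_+$ and $\ell_-$ agree at every query, and the three runs coincide. Hence $\cR_n\ge c\tau^2$, which is (\ref{eq:low2}).

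If the seeds are instead independent draws from $m$ and $\|a\|\le2$, each has $x>s/2$ with probability at most $e^{-s^2/64}$. The same argument then applies for $1\le n\le e^{s^2/64}/4$, as claimed after the theorem.

The upper bounds in (\ref{eq:main}) follow from Theorem \ref{thm:upper}, from Proposition \ref{prop:frozen} with $k=0$, and from the fact that the error is at most $2$. \qed

\subsection{Proof of Theorem \ref{thm:local}}

Fix a symmetric matrix $\Xi$ with $\|\Xi\|_F=1$. For small $|t|$, let $g(t)$ be the posterior expectation of $f$ when $m$ is replaced by $\cN(0,I+t\Xi)$. By (C1) and (C4), $\ell(\theta,u)-\sigma\|u\|$ is bounded above. We may therefore differentiate the normal density under the integral. So $g$ is continuously differentiable, with
\[
g'(0)=\tfrac12\Cov_{\bp}\{f(\theta),U^\top\Xi U\}.
\]
The Fisher information $i(t)$ of $\cN(0,I+t\Xi)$ is continuous, and $i(0)=1/2$.

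Draw $t$ from a smooth density with finite Fisher information $i_0$, supported in $(-\eta',\eta')$, where $\eta'<\min(\eta,1/2)$. Given $t$, let $A$ have $M'$ independent columns with law $\cN(0,(I+t\Xi)/M')$. By (L), any algorithm can be simulated from $n$ independent draws from $\cN(0,I+t\Xi)$. The van Trees inequality \cite{GL} states that any estimate based on these draws satisfies
\[
\E\{\widehat f-g(t)\}^2\ge\frac{\{\E g'(t)\}^2}{n\,\E i(t)+i_0}.
\]
We may assume that $|\widehat f|\le1$. As $M'\to\infty$, $AA^\top\to I+t\Xi$ in probability. So $\|AA^\top-I\|\le\eta$ with probability tending to one, and the posterior expectation for $\ell(\theta,Au)$ tends to $g(t)$. The right side above is therefore a lower bound for $\cR_n(\ell,\eta)$. Let $n\to\infty$, then let $\eta'\to0$, and maximise $2g'(0)^2$ over $\Xi$. \qed

\subsection{Proofs for random effects models}\label{app:RE}

\begin{proof}[Proof of (\ref{eq:member})]
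Let $z_t=\log W_t$, and let primes denote derivatives in $u$. Then
\[
\partial_{u_{t,i}}z_t=\frac{\varpi_t'(u_{t,i})}{NW_t},\qquad
\nabla^2z_t\preceq\operatorname{diag}\Big\{\frac{\varpi_t''(u_{t,i})}{NW_t}\Big\},\qquad
\cS z_t=\frac{\sum_i\cS\varpi_t(u_{t,i})}{NW_t}-\|\nabla z_t\|^2 .
\]
By Assumption \ref{ass:RE}(i), $\nabla^2z_t\preceq(C/N)I$, and each of the $N$ entries of $\nabla z_t$, $\nabla\cS z_t$ and $\partial_\vartheta\nabla z_t$ is $O(1/N)$. Different values of $t$ involve different coordinates, and $\vartheta$ ranges over an interval of length $2r/\sqrt T$. This gives (C1)--(C3). Assumption \ref{ass:RE}(ii) gives (C4).
\end{proof}

\begin{proof}[Proof of part 1 of Theorem \ref{thm:cold}]
If the claim fails, there is a sequence with $T\to\infty$, $n\to\infty$ and $n_0+n=o(T/N)$ along which the displayed distance tends to zero. In particular $T/N\to\infty$.

Let $J$ be an independent uniform index in $\{n_0,\dots,n_0+n-1\}$. Write $(\theta,U)=(\theta_J,U_J)$, and let $(\theta+\xi,U')$ be the next proposal. The law of $(\theta,\xi)$ tends to $\varphi\otimes\upsilon$ in total variation, where $\varphi$ is the limiting normal density truncated to $|\theta|\le r$.

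\emph{Step 1: rare sets of seeds are not reached.} The seed $U_{j+1}$ is either $U_j$ or a proposal. Hence $\Law(U_{j+1})\le\Law(U_j)+\Law(U_j)K$, and by induction $\Law(U_j)\le2^jm$. Call a sequence of sets negligible if its $m$-measure is at most $e^{-aT/N}$ for some $a>0$ and all large $T$. With probability tending to one, neither $U$ nor $U'$ lies in a given negligible set.

\emph{Step 2: dependence on the parameter.} Under $m$, the variables $W_t-1$, $\dot W_t$ and $\ddot W_t$ are centred with variance $O(1/N)$. Thus $\E(\dot W_t/W_t)=\E\{\dot W_t(1/W_t-1)\}=O(1/N)$. It follows that
\[
\partial_\theta Z(0,\cdot)=T^{-1/2}\sum_t\dot W_t/W_t
\]
has mean $O(\sqrt T/N)=O(1)$ and variance $O(1/N)$. Pass to a subsequence along which the mean tends to a limit $\Delta$. We also have $m(|\partial_\theta^2Z(\theta,\cdot)|)\le C/\sqrt N$. For finite $r'\le r$, put
\[
G(u)=\sup_{|\theta|\le r'}|Z(\theta,u)-Z(0,u)-\Delta\theta|.
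\]
Taylor's formula with integral remainder gives $m(G)\to0$. The function $G$ has Lipschitz constant $O(N^{-1/2})$, and $N\ge\beta^2T/N$. By (\ref{eq:gauss}), the set $\{G>\eta\}$ is negligible for every $\eta>0$.

\emph{Step 3: the change of seed.} Let $R=Z(0,U')-Z(0,U)$. Given $(\theta,\xi,U)$, this is a sum of $T$ independent terms, whose laws depend only on $U$. Each centred term is sub-Gaussian with variance proxy $C\delta/N\le C/T$. Their third absolute moments therefore sum to $O(T^{-1/2})$.

The conditional mean of $R$ is $-D(U)$, where $D=Z_0-KZ_0$. As in Lemma \ref{lem:mom}, $m(D)=0$ and $D$ has Lipschitz constant $O(\sqrt{N/T})$. So $\{|D|>\eta\}$ is negligible.

Let $v(U)$ be the conditional variance. Under $m$ it is a sum of $T$ independent terms in $[0,C/T]$. By Hoeffding's inequality, $\{|v-m(v)|>\eta\}$ is negligible. Expand $z_t$ in Hermite polynomials and use $|1-e^{-2\delta k}-2\delta k|\le2\delta^2k^2$. This gives
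\[
m(v)=\sum_t\{m(z_t^2)-m((Kz_t)^2)\}=\sum_t\big\{2\delta\,m(\|\nabla z_t\|^2)+O\big(\delta^2m((\cS z_t)^2)\big)\big\}.
\]
The Gaussian Poincar\'e inequality gives $m((\cS z_t)^2)\le C/N$, so the remainders sum to $O(N/T)$. Since $W_t\to1$ in $L^2(m)$ uniformly in $t$, Assumption \ref{ass:RE}(iii) gives $m(v)\to\kappa^2=2\psi v_0$. By Lyapunov's theorem, the conditional law of $R$ tends to $\cN(0,\kappa^2)$ in probability.

\emph{Step 4: the limiting kernel does not preserve $\varphi$.} Let $\varrho(x)=\E(1\wedge e^{x+X})$, where $X\sim\cN(0,\kappa^2)$. By Steps 1--3 and Assumption \ref{ass:RE}(ii), for every bounded measurable $F$,
\[
\E\{F(\theta_{J+1})-F(\theta_J)\}\to I_\Delta(F):=\iint\varphi(\theta)\,\varrho\Big(\log\frac{\varphi(\theta+\xi)}{\varphi(\theta)}+\Delta\xi\Big)\{F(\theta+\xi)-F(\theta)\}\,\dd\theta\,\upsilon(\dd\xi).
\]
The left side telescopes and is $O(1/n)$. Hence $I_\Delta(F)=0$ for every such $F$.

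Take first $F=\tanh$. By symmetry $I_0(F)=0$. The function $\varrho$ is strictly increasing, and $F(\theta+\xi)-F(\theta)$ has the sign of $\xi$. So $I_\Delta(F)$ is strictly increasing in $\Delta$, and we must have $\Delta=0$.

Now let $x>0$. Pairing the values $X$ and $-X$ gives
\[
e^x\varrho(-x)-\varrho(x)=\tfrac12\,\E\big[(1-e^{-|X|})\{\min(e^{|X|},e^x)-1\}\big]>0 .
\]
Thus, between any two points with different positive values of $\varphi$, the flow towards the lower value exceeds the reverse flow. Symmetrising the integral gives $I_0(\varphi)<0$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem \ref{thm:cold}]
It suffices to show that every sequence with $T\to\infty$ and $nN/T\to\infty$ has a subsequence along which the distance tends to zero. If $T/N$ is bounded along a subsequence, Theorem \ref{thm:upper} applies. So assume that $T/N\to\infty$.

We repeat the preceding proof, now defining negligible sets with $\mu_0$ in place of $m$. By Lemma \ref{lem:mom}(b), (c), such a set also has probability at most $e^{-a'T/N}$, for some $a'>0$, under the stationary laws of the current and proposed seeds. Fix $k$. For $n-k\le j\le n$, (\ref{eq:renyi}) gives $\log H_j=o(T/N)$. By Cauchy--Schwarz, the current and proposed seeds at these times avoid a negligible set with probability tending to one.

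Define $G$ with $\Delta=0$ and $r'=r$. Since $|\partial_\theta^2Z|\le C$, linear interpolation on a grid of spacing $h$ and Lemma \ref{lem:mom}(b) give $\mu_0(G)\le C(b/h+h^2)$. So $\mu_0(G)\to0$, and $\{G>\eta\}$ is negligible by (\ref{eq:gauss}).

The blocks of the seed are independent under $\mu_0$. Thus, as in Step 3, $D$ and $v$ are within $\eta$ of their $\mu_0$-means outside a negligible set. These means are bounded, so along a subsequence they tend to limits $d$ and $\kappa_*^2$. The conditional law of $R$ then tends to $\cN(-d,\kappa_*^2)$, both when $U\sim\mu_0$ and at the times $j$ above. When $U\sim\mu_0$ we have $\E e^R=1$ and $\E e^{2R}\le C$. Hence $d=\kappa_*^2/2$.

Let $Q$ be the kernel with proposal increment $\upsilon$ and acceptance probability $\E[1\wedge\{e^X\varphi(\theta')/\varphi(\theta)\}]$, where $X\sim\cN(-\kappa_*^2/2,\kappa_*^2)$. We have shown that
\[
\|\Law(\theta_{j+1})-\Law(\theta_j)Q\|_{\mathrm{TV}}\to0,\qquad n-k\le j<n.
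\]
The kernel $Q$ is the penalty method, which is $\varphi$-reversible \cite{CD}. It satisfies a Doeblin condition on $[-r,r]$, with some constant $c>0$. Hence $\limsup\|\Law(\theta_n)-\pi\|_{\mathrm{TV}}\le(1-c)^k$. Now let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
Part 1 is Theorem \ref{thm:upper} with (\ref{eq:member}) and $N=\lceil\sqrt T\rceil$.

For part 2 we use the standard mixture representation of $\mu_\theta$ \cite{ADH}. Independently for each $t$, one uniformly chosen coordinate has density $\varpi_t(\cdot;\vartheta)\Phi'(\cdot)$, and the others are standard normal. The weights are bounded above and below, so rejection sampling generates the special coordinate at expected cost $O(1)$. Now apply part 1 of Theorem \ref{thm:upper} with $n=\lceil C\varepsilon^{-2}\rceil$ and $N=\lceil C\min(\varepsilon^{-2},\sqrt T)\rceil$.

For part 3, the same representation gives $\mu_\theta(u_{t,i}u_{t',i'})=\nu_t\nu_{t'}/N^2$ when $t\ne t'$. Keeping only these entries, we obtain
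\[
2V(\ell,f)\ge(rN)^{-2}\sum_{t\ne t'}\Cov_\pi(\theta,\nu_t\nu_{t'})^2 .
\]
A Taylor expansion at $\widehat\vartheta_T$ gives, uniformly in $t$ and $t'$,
\[
\Cov_\pi(\theta,\nu_t\nu_{t'})=T^{-1/2}\Var_\pi(\theta)\,(\dot\nu_t\nu_{t'}+\nu_t\dot\nu_{t'})+O(1/T).
\]
The variance of $\theta$ is bounded away from zero, and
\[
\sum_{t\ne t'}(\dot\nu_t\nu_{t'}+\nu_t\dot\nu_{t'})^2\ge2\sum_t\nu_t^2\sum_t\dot\nu_t^2-CT\ge cT^2.
\]
Hence $V(\ell,f)\ge cT/N^2$ for large $T$.
\end{proof}

\end{document}
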